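\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{makecell}
\usepackage{algorithm}
\usepackage{algpseudocode}
\spnewtheorem{invariant}{Invariant}{\bfseries}{\itshape}

\begin{document}
\title{Temporal EFX in Polynomial Time for All Binary Additive Valuations, with Tight Approximations for Additive and Matroid Rank Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal EFX for All Binary Additive Valuations}
\institute{}
\maketitle

\begin{abstract}
We study temporal fair division, in which indivisible goods arrive in a sequence that is known in advance and the cumulative allocation must be fair after every round. Choi and Li recently gave a finite-time backtracking procedure for Temporal Envy-Freeness Up to Any Good (TEFX) under binary additive valuations, assuming that every good is valued by some agent. Without this assumption, only a $1/2$-approximation was known for an arbitrary number of agents.

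We remove the assumption and make the computation polynomial. For $n$ agents with binary additive valuations and $m$ goods, an allocation that is EFX and Pareto optimal after every round always exists and can be found in $O(mn^2)$ time. As a consequence, additive agents whose positive values each vary by a factor of at most $\rho$ admit a $\frac{1}{\rho}$-TEFX allocation, and this ratio is tight. Our method also yields $\frac{1}{2\rho}$-TEFX in polynomial time for monotone submodular valuations whose positive marginal values vary by a factor of at most $\rho$. For matroid rank valuations this is $\frac12$-TEFX, which we prove to be tight for every $n\ge2$.
\end{abstract}

\section{Introduction}
The classical theory of fair division evaluates a single, final allocation \cite{lipton,budish,caragiannis,plaut}. When goods are delivered according to a schedule, as at a food bank \cite{aleksandrov}, the recipients also care about what they hold along the way. Temporal fair division captures this concern. The allocator knows the schedule, assigns each good irrevocably on arrival, and must keep the cumulative allocation fair in every round \cite{he,elkind,cookson}.

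Envy-Freeness Up to Any Good (EFX) is particularly hard to maintain. Its temporal version, TEFX, can fail for two identical agents as soon as there are two different positive values \cite{elkind}. This leaves binary valuations as the natural candidate for a general existence theorem. For these, the main theorem of Choi and Li \cite{choili} states that a TEFX allocation can be computed in finite time, provided that the valuations are \emph{strong} binary, meaning that no good is worthless to all agents. Their procedure backtracks through a space of up to $(m+1)(n+1)^m$ states.

Two gaps remain. The first is the running time. The second is the restriction to strong binary valuations, which is a real one. EFX allows the removal of a good of value zero, so an agent who receives a worthless good in the first round can never be envied afterwards. To drop the restriction, one must find a single agent who stays unenvied throughout the whole schedule. Beyond binary valuations, tight approximation ratios for TEFX were given for identical valuations and for two positive values \cite{choili}, but not for general additive valuations.

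We consider three settings, each containing the previous one:
\begin{itemize}
\item \textbf{Binary Valuation}: valuations are additive and every value is $0$ or $1$.
\item \textbf{Additive Valuation}: valuations are additive, zeros are allowed, and each agent's positive values are within a factor $\rho$ of each other.
\item \textbf{Submodular Valuation}: valuations are monotone submodular, and each agent's positive marginal values are within a factor $\rho$ of each other.
\end{itemize}
In each of them, we ask \textit{how close to EFX an efficient algorithm can stay in every round, when every good must be allocated}.

\subsection{Our Contribution}
Table~\ref{tab:results} compares our results with earlier guarantees.

In Section~\ref{sec:binary}, we prove our main result. Every binary additive instance admits a TEFX allocation that is Pareto optimal in every round, and one can be computed in $O(mn^2)$ time. The algorithm builds the bundles from a sequence of matchings, and then rearranges these matchings so that one agent is never envied. The proof does not rely on the theorem of \cite{choili}.

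In Section~\ref{sec:additive}, we deduce that the optimal ratio for additive valuations is exactly $1/\rho$. This contains the ratios of \cite{choili} for identical valuations and for bi-valued goods as special cases.

In Section~\ref{sec:submodular}, we obtain $\frac1{2\rho}$-TEFX for submodular valuations. For matroid rank valuations, the submodular generalization of binary valuations, we show that the optimal ratio is exactly $1/2$. Hence the main theorem does not extend to that class.

\begin{table}
\centering
\caption{Guarantees for TEFX. All our algorithms run in polynomial time for any number of agents. A $\dagger$ marks a ratio that is tight for every $n\ge2$, and a dash means that we know of no earlier guarantee.}
\label{tab:results}
\begin{tabular}{|c|c|c|}
\hline
 & Earlier work & This paper\\
\hline
Strong binary & exact, finite time \cite{choili} & \makecell{exact, $O(mn^2)$ time\\(Theorem~\ref{thm:binary})}\\
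\hline
Binary & \makecell{exact for two or identical agents;\\ $1/2$ in general \cite{scheduling}} & \makecell{exact, $O(mn^2)$ time\\(Theorem~\ref{thm:binary})}\\
\hline
Additive, ratio $\rho$ & \makecell{$1/\rho$ for identical agents\\ or positive bi-valued goods \cite{choili}} & \makecell{$1/\rho\ \dagger$\\(Theorem~\ref{thm:additive})}\\
\hline
Matroid rank & -- & \makecell{$1/2\ \dagger$\\(Theorems~\ref{thm:submodular} and~\ref{thm:matroid})}\\
\hline
Submodular, ratio $\rho$ & -- & \makecell{$1/(2\rho)$\\(Theorem~\ref{thm:submodular})}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
He et al.~\cite{he}, Elkind et al.~\cite{elkind} and Cookson et al.~\cite{cookson} developed the temporal model, mainly for envy-freeness up to one good (EF1). Under binary valuations, EF1 is maintained by giving each good to a poorest agent who values it \cite{aleksandrov,elkind}, but this rule does not maintain EFX. The works closest to ours are two papers of Choi and Li. One is \cite{choili}, discussed above. The other \cite{scheduling} permits worthless goods. Under binary valuations, it obtains TEFX for two agents and for identical agents, and $\frac12$-TEFX in general. It also gives a value-dependent ratio for strictly positive additive valuations. Its two-agent algorithm already looks ahead to decide who should hold the worthless goods. Later work treats temporal EF1 for mixed manna \cite{manna}, and temporal proportionality together with approximate EF1 and maximin shares \cite{chen}. Wang and Wei \cite{wang} obtain approximate EF1 for submodular binary valuations without knowledge of the future, using a greedy rule based on marginal values.

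In the static model, EFX allocations exist for binary additive valuations \cite{amanatidis}, for matroid rank valuations \cite{babaioff}, and for all valuations with binary marginals \cite{bu}. We borrow two ideas from that literature. Allocating by repeated matchings is used, for example, in the Match\&Freeze algorithm of Amanatidis et al.~\cite{amanatidis}. Rotating along cycles to obtain an unenvied agent goes back to Lipton et al.~\cite{lipton}. In contrast to these uses, our matchings are chosen by arrival times, and our rotations move single goods so that one agent is unenvied in all rounds at once.

\section{Preliminaries}
An instance $\mathcal I=(N,T,\{O_t\}_{t\in[T]},(v_1,\dots,v_n))$ consists of agents $N=[n]$, disjoint sets $O_t$ of goods arriving in rounds $t\in[T]$, and valuations. The algorithm knows the entire instance. Let $O^t=O_1\cup\dots\cup O_t$, $O=O^T$ and $m=|O|\ge1$. An allocation $A=(A_1,\dots,A_n)$ is a partition of all of $O$ into possibly empty bundles. Its cumulative allocation $A^t$ is given by $A_i^t=A_i\cap O^t$.

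We write $v_i(g)=v_i(\{g\})$ and $v_i(g\mid S)=v_i(S\cup\{g\})-v_i(S)$. All valuations in this paper satisfy $v_i(\emptyset)=0$, and are monotone and submodular, that is, $v_i(g\mid S)\ge v_i(g\mid S')\ge0$ whenever $S\subseteq S'$. In particular,
\begin{equation}\label{eq:sub}
v_i(X)\le v_i(S\cup X)\le v_i(S)+\sum_{g\in X}v_i(g\mid S)\qquad\text{for all }S,X\subseteq O.
\end{equation}
Nonnegative additive valuations are a special case, and are given as a table. Other valuations are accessed by value queries.

\begin{definition}[$\alpha$-EFX and $\alpha$-TEFX]
Let $\alpha\in(0,1]$. The allocation $A^t$ is $\alpha$-EFX if $v_i(A^t_i)\ge\alpha\cdot v_i(A^t_j\setminus\{g\})$ for all $i,j\in N$ and all $g\in A^t_j$. The allocation $A$ is $\alpha$-TEFX if $A^t$ is $\alpha$-EFX for every $t\in[T]$. We omit $\alpha$ when it equals $1$.
\end{definition}
As in \cite{choili}, the removed good $g$ may have value zero.

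\begin{definition}[Pareto Optimality]
The allocation $A^t$ is Pareto optimal if no allocation of $O^t$ gives every agent at least as much value and some agent strictly more.
\end{definition}

\begin{definition}[Temporal Maximin Share (TMMS)]
The allocation $A$ is TMMS if, for all $i$ and $t$, every partition of $O^t$ into $n$ bundles contains a bundle that $i$ values at most $v_i(A_i^t)$.
\end{definition}

If we order the goods within each round, then a guarantee that holds after every good also holds after every round \cite{elkind}. We therefore assume that one good arrives per round, and we \emph{identify each good with its arrival time}. Thus $O=[m]$ and $O^t=[t]$, and $g<g'$ means that $g$ arrives before $g'$.

We need two elementary lemmas on matchings. Let $G$ be a bipartite graph between $N$ and a set $R$ of goods. For a matching $M$, let $M(i)$ be the good matched to agent $i$, with $M(i)=\infty$ if $i$ is unmatched.

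\begin{definition}[Earliest Matching]
A matching $M$ of $G$ is earliest if, for every $t$, no matching of $G$ covers more goods of $[t]$ than $M$ does.
\end{definition}
Whether a matching is earliest depends only on the set of goods it covers.

\begin{lemma}\label{lem:greedy}
Start with the empty matching. While some uncovered good can be reached from an unmatched agent by an alternating path, augment along such a path to the earliest such good. The result is an earliest matching.
\end{lemma}
\begin{proof}
The sets of goods that can be covered by a matching are the independent sets of a matroid \cite{edmonds}. Suppose that $M$ covers exactly the goods $X$, and let $g\in R\setminus X$. Then $X\cup\{g\}$ is independent if and only if an alternating path joins $g$ to an unmatched agent. One direction follows by augmenting. For the other, let $M'$ cover exactly $X\cup\{g\}$. The path of $M\triangle M'$ that starts at $g$ cannot end at a good, so it ends at an agent who is unmatched in $M$.

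The procedure thus always adds the earliest good that preserves independence. A good that cannot be added never becomes addable, so goods are added in increasing order. For each $t$, the goods added from $[t]$ therefore form a maximal independent subset of $R\cap[t]$. In a matroid, such a subset has maximum size. \qed
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $M$ be an earliest matching, and let $g$ be an uncovered good adjacent to agent $j$. Then (a) $M(j)<g$, and (b) $M(i)<g$ for every agent $i$ adjacent to $M(j)$.
\end{lemma}
\begin{proof}
If $M(j)>g$, rematching $j$ to $g$ covers one more good of $[g]$, which is impossible. This proves (a), and also (b) for $i=j$. If $i\ne j$ is adjacent to $M(j)$ and $M(i)>g$, rematch $i$ to $M(j)$ and $j$ to $g$. Again one more good of $[g]$ is covered. \qed
\end{proof}

\section{Binary Valuation}\label{sec:binary}
We begin with agents who either want a good or have no use for it. We make no assumption on how many agents want each good.

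\begin{definition}[Binary Valuation]
An instance is under the binary valuation setting if all valuations are additive and $v_i(g)\in\{0,1\}$ for all $i\in N$ and $g\in O$. Agent $i$ \emph{likes} $g$ if $v_i(g)=1$. A good is \emph{null} if no agent likes it.
\end{definition}
The strong binary instances of \cite{choili} are those without null goods.

Our algorithm has two stages. The first, Algorithm~\ref{alg:layer}, chooses every agent's first good by an earliest matching, then every agent's second good, and so on. We state it for submodular valuations, since it is used again in Section~\ref{sec:submodular}.

\begin{algorithm}
\caption{LAYER}\label{alg:layer}
\textbf{Input}: Instance $\mathcal I$ with monotone submodular valuations\\
\textbf{Output}: Matchings $M_1,\dots,M_K$ and a set $W$ of leftover goods
\begin{algorithmic}[1]
\State $R_1\gets O$, and $P_i^0\gets\emptyset$ for all $i\in N$
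\For{$k=1,2,\dots$}
\State $G_k\gets$ the graph joining $i\in N$ to $g\in R_k$ whenever $v_i(g\mid P_i^{k-1})>0$
\If{$G_k$ has no edge}
\State \Return $M_1,\dots,M_{k-1}$ and $W=R_k$
\EndIf
\State $M_k\gets$ an earliest matching of $G_k$
\State $P_i^k\gets P_i^{k-1}\cup\{M_k(i)\}$ for matched $i$, and $P_i^k\gets P_i^{k-1}$ for unmatched $i$
\State $R_{k+1}\gets$ the goods of $R_k$ not covered by $M_k$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{layering} is any output of Algorithm~\ref{alg:layer}, under any choice of earliest matchings. Each of $M_1,\dots,M_K$ is nonempty, so $K\le m$. For $k>K$, we let $M_k$ be empty, $G_k$ be edgeless, $R_k=W$ and $P_i^k=P_i^K$. Under binary valuations, $G_k$ joins each agent to the goods of $R_k$ that she likes, and $W$ is the set of null goods.

A layering already solves the strong binary case. The second stage, in Algorithm~\ref{alg:binary}, finds an agent $s$ who can hold the null goods. We will see that an agent can envy $s$ only if she likes all the matched goods that $s$ has received so far. The algorithm therefore selects goods $g_1,g_2,\dots$ for $s$ \emph{before deciding who $s$ is}, and tracks the set $S_k$ of agents who like all of $g_1,\dots,g_k$. These agents are both the candidates for the role of $s$ and the only possible enviers. The good $g_k$ is chosen so that any candidate can take it while all the other candidates take earlier goods.

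\begin{algorithm}
\caption{Returns a TEFX allocation under the binary valuation setting}\label{alg:binary}
\textbf{Input}: Binary valuation instance $\mathcal I$\\
\textbf{Output}: TEFX allocation $A$
\begin{algorithmic}[1]
\State $(M_1,\dots,M_K,W)\gets\text{LAYER}(\mathcal I)$
\State $S_0\gets N$; $k\gets1$
\While{every agent of $S_{k-1}$ is matched in $M_k$}
\State $D_k\gets$ the digraph on $S_{k-1}$ with an arc $x\to y$ if $x\neq y$ and $x$ likes $M_k(y)$
\State $C_k\gets$ a strongly connected component of $D_k$ that no arc enters from outside
\State $h_k\gets\arg\max_{y\in C_k}M_k(y)$; $g_k\gets M_k(h_k)$ \Comment{latest good held in $C_k$}
\State $S_k\gets\{x\in S_{k-1}: x\text{ likes }g_k\}$
\State $k\gets k+1$
\EndWhile
\State $q\gets k$; $s\gets$ an agent of $S_{q-1}$ who is unmatched in $M_q$
\State $M'_k\gets M_k$ for all $k$
\For{each $k\in\{1,\dots,q-1\}$ with $h_k\ne s$}
\State Form a cycle from the arc $s\to h_k$ and a simple path from $h_k$ to $s$ in $C_k$
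\State $M'_k(x)\gets M_k(y)$ for every arc $x\to y$ of this cycle
\EndFor
\State Give every agent her goods in $M'_1,\dots,M'_K$, and give $W$ to $s$
\end{algorithmic}
\end{algorithm}

\begin{example}
There are three agents $x,y,z$ and six goods. Good $1$ is null. Goods $2,\dots,6$ are liked by $\{x,y\}$, $\{x,z\}$, $\{y,z\}$, $\{y,z\}$ and $\{y\}$, respectively.

One layering has $M_1=\{(y,2),(x,3),(z,4)\}$ and $M_2=\{(z,5),(y,6)\}$. Here $y$ is envied in round $2$, $x$ in round $3$, and $z$ in round $5$. So nobody can be given good $1$.

Algorithm~\ref{alg:binary} finds $g_1=4$ and $S_1=\{y,z\}$, and then $g_2=6$ and $S_2=\{y\}$. It sets $s=y$ and rotates $M_1$ along $y\to z\to x\to y$. The result is $A_x=\{2\}$, $A_y=\{1,4,6\}$ and $A_z=\{3,5\}$, which is TEFX.
\end{example}

\begin{theorem}\label{thm:binary}
Under the binary valuation setting, a TEFX allocation always exists and can be computed in $O(mn^2)$ time. After every round, the computed allocation also maximizes the sum of the agents' values, and is therefore Pareto optimal.
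\end{theorem}

\noindent\textit{Proof.}
We start with an invariant and a lemma that hold for every layering under monotone submodular valuations.

\begin{invariant}\label{inv:order}
If $k\ge1$ and $M_{k+1}(i)<\infty$, then the good $M_{k+1}(i)$ is adjacent to $i$ in $G_k$, and $M_k(i)<M_{k+1}(i)$.
\end{invariant}
\begin{proof}
Let $g=M_{k+1}(i)$. Since $g\in R_{k+1}$, it belongs to $R_k$ and is not covered by $M_k$. By submodularity, $v_i(g\mid P_i^{k-1})\ge v_i(g\mid P_i^k)>0$, so $g$ is adjacent to $i$ in $G_k$. Lemma~\ref{lem:exchange}(a) gives $M_k(i)<g$. \qed
\end{proof}

Let $B_i^t=P_i^K\cap[t]$ be the matched goods of agent $i$ that have arrived by round $t$, and let $k_i(t)=|B_i^t|$. By Invariant~\ref{inv:order},
\begin{equation}\label{eq:prefix}
B_i^t=P_i^{k}=\{M_1(i),\dots,M_k(i)\}\quad\text{and}\quad M_{k+1}(i)>t,\qquad\text{where }k=k_i(t).
\end{equation}

\begin{lemma}\label{lem:useful}
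Fix an agent $i$ and a round $t$, and let $k=k_i(t)$. Call a good $g$ \emph{useful} if $g\le t$ and $v_i(g\mid B_i^t)>0$.
\begin{enumerate}
\item[(a)] No good of $R_{k+2}$ is useful.
\item[(b)] If agent $j$ is adjacent in $G_{k+1}$ to a good of $R_{k+2}\cap[t]$, then $M_{k+1}(j)$ is not useful. In particular, this holds when $k_j(t)\ge k+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:prefix}, every useful good of $R_{k+1}$ is adjacent to $i$ in $G_{k+1}$. Recall also that $R_{k+2}$ is the set of goods of $G_{k+1}$ that $M_{k+1}$ leaves uncovered.

(a) If $g\in R_{k+2}$ is useful, Lemma~\ref{lem:exchange}(a) gives $M_{k+1}(i)<g\le t$, contradicting \eqref{eq:prefix}.

(b) Let $g\in R_{k+2}\cap[t]$ be adjacent to $j$ in $G_{k+1}$. If $M_{k+1}(j)$ is useful, Lemma~\ref{lem:exchange}(b) gives $M_{k+1}(i)<g\le t$, the same contradiction. When $k_j(t)\ge k+2$, Invariant~\ref{inv:order} allows us to take $g=M_{k+2}(j)$. \qed
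\end{proof}

For the rest of this proof, valuations are binary. Every agent likes her matched goods, so $v_i(B_i^t)=k_i(t)$.

\begin{lemma}\label{lem:envy}
In any layering, if $v_i(B_j^t)>v_i(B_i^t)$, then $k_j(t)=k_i(t)+1$ and $i$ likes every good of $B_j^t$.
\end{lemma}
\begin{proof}
Let $k=k_i(t)$. Agent $i$ likes at least $k+1$ goods of $B_j^t$. Since $j\ne i$, each of them is useful. By Lemma~\ref{lem:useful}(a), they all lie among $M_1(j),\dots,M_{k+1}(j)$. Hence all of these $k+1$ goods belong to $B_j^t$ and are liked by $i$. In particular $M_{k+1}(j)$ is useful, so Lemma~\ref{lem:useful}(b) gives $k_j(t)\le k+1$. \qed
\end{proof}

\begin{lemma}\label{lem:unenvied}
Algorithm~\ref{alg:binary} is well defined, and $(M'_1,\dots,M'_K,W)$ is a layering. In this layering, $v_i(B_s^t)\le v_i(B_i^t)$ for every agent $i$ and every round $t$.
\end{lemma}
\begin{proof}
\textit{The algorithm is well defined.} Consider iteration $k$ of the while loop, with $S_{k-1}\ne\emptyset$. The component $C_k$ exists because the strongly connected components of a digraph form an acyclic digraph. Agent $h_k$ likes $g_k$, so $h_k\in S_k$. Every other agent of $S_k$ has an arc to $h_k$, and no arc enters $C_k$ from outside. Therefore
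\begin{equation}\label{eq:nested}
\emptyset\ne S_k\subseteq C_k\subseteq S_{k-1}.
\end{equation}
As $M_{K+1}$ is empty, the loop ends with $q\le K+1$, and $s$ exists. For $1\le k<q$, we have $s\in S_{q-1}\subseteq S_k\subseteq C_k$. So if $s\ne h_k$, then $s\to h_k$ is an arc, and $C_k$ contains a path from $h_k$ to $s$.

\textit{The result is a layering.} A rotation permutes the goods that $M_k$ gives to $C_k$, and each agent on the cycle receives a good she likes. Hence $M'_k$ is a matching of $G_k$ that covers the same goods as $M_k$, and so it is earliest. Under binary valuations, $G_k$ depends only on $R_k$, and the sets $R_k$ are unchanged. Thus $(M'_1,\dots,M'_K,W)$ is a layering. From now on, $B_i^t$ and $k_i(t)$ refer to this layering.

\textit{Agent $s$ is never envied.} By the rotation and the choice of $g_k$, for $1\le k<q$ we have
\begin{equation}\label{eq:latest}
M'_k(s)=g_k\qquad\text{and}\qquad M'_k(i)\le g_k\ \text{ for all }i\in C_k.
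\end{equation}
Agent $s$ is unmatched in $M'_q=M_q$. By Invariant~\ref{inv:order}, her matched goods are exactly $g_1<\dots<g_{q-1}$.

Suppose that $v_i(B_s^t)>v_i(B_i^t)$, and let $\ell=k_i(t)+1$. By Lemma~\ref{lem:envy}, we have $\ell<q$ and $B_s^t=\{g_1,\dots,g_\ell\}$, and $i$ likes all these goods. Hence $i\in S_\ell$, and $i\in C_\ell$ by \eqref{eq:nested}. Now \eqref{eq:latest} gives $M'_\ell(i)\le g_\ell\le t$, contradicting \eqref{eq:prefix}. \qed
\end{proof}

\begin{lemma}\label{lem:correct}
The output $A$ of Algorithm~\ref{alg:binary} is TEFX, and every $A^t$ maximizes the sum of the agents' values.
\end{lemma}
\begin{proof}
The goods of $W$ are null, so $v_i(A_j^t)=v_i(B_j^t)$ for all $i,j,t$. The EFX condition is immediate for a pair with $v_i(A_j^t)\le v_i(A_i^t)$. Otherwise, Lemma~\ref{lem:unenvied} gives $j\ne s$, and so $A_j^t=B_j^t$. By Lemma~\ref{lem:envy}, this bundle has exactly $k_i(t)+1$ goods. After any one is removed, it is worth at most $k_i(t)=v_i(A_i^t)$ to agent $i$.

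Finally, every good that is not null goes to an agent who likes it, so the sum of values is maximum in every round. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:binary} can be implemented in $O(mn^2)$ time.
\end{lemma}
\begin{proof}
For each agent, keep a doubly linked list of the goods of the current set $R_k$ that she likes, in order of arrival. Building the lists and deleting the matched goods after each layer takes $O(mn)$ time in total.

Compute each $M_k$ by Lemma~\ref{lem:greedy}, using a breadth-first search from the unmatched agents for each augmentation. At most $n$ goods are covered at any time. For each agent reached, we test the covered goods for adjacency, and we find her earliest uncovered neighbor, if any, among the first $n+1$ entries of her list. One search thus takes $O(n^2)$ time. Layer $k$ needs $|M_k|+1\le2|M_k|$ searches, so there are at most $2m$ searches in total.

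Each of the two loops of Algorithm~\ref{alg:binary} has at most $K\le m$ iterations. An iteration builds or searches a digraph on at most $n$ vertices, which takes $O(n^2)$ time. \qed
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} prove Theorem~\ref{thm:binary}. \qed

\medskip
TMMS on its own was already known to be attainable for binary valuations (see \cite{elkind,scheduling}). As in the strong binary case \cite{choili}, it comes together with TEFX at no cost.

\begin{corollary}
Under the binary valuation setting, an allocation that is TEFX, TMMS and Pareto optimal in every round can be computed in $O(mn^2)$ time.
\end{corollary}
\begin{proof}
Let $A$ be the output of Algorithm~\ref{alg:binary}, and let $k=v_i(A_i^t)$. By Lemma~\ref{lem:envy}, $v_i(O^t)\le k+(n-1)(k+1)<n(k+1)$. Values are integers, so every partition of $O^t$ into $n$ bundles has a bundle worth at most $k$ to agent $i$. \qed
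\end{proof}

\section{Additive Valuation}\label{sec:additive}
We next allow agents to value the goods they want unequally. No constant approximation of TEFX is then possible \cite{choili}, so a guarantee must depend on the values.

\begin{definition}[Ratio]\label{def:ratio}
An instance has ratio $\rho\ge1$ if for each agent $i$ there is $c_i>0$ such that every marginal value $v_i(g\mid S)$ lies in $\{0\}\cup[c_i,\rho c_i]$.
\end{definition}

For additive valuations, this says that $v_i(g)\in\{0\}\cup[c_i,\rho c_i]$ for every good $g$. Every instance has a finite ratio. Since Theorem~\ref{thm:binary} permits any pattern of zeros, we may run Algorithm~\ref{alg:binary} after replacing each positive value by $1$. In the worst case, nothing better is possible.

\begin{theorem}\label{thm:additive}
For additive instances with ratio $\rho$, a $\frac1\rho$-TEFX allocation can be computed in $O(mn^2)$ time. For every $n\ge2$ and $\rho\ge1$, no larger approximation ratio can be guaranteed.
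\end{theorem}

This also determines which sets of values guarantee exact TEFX.

\begin{corollary}\label{cor:domain}
Let $V\subseteq\mathbb R_{\ge0}$. Every additive instance with values in $V$ admits a TEFX allocation if and only if $V$ contains at most one positive number.
\end{corollary}

\section{Submodular Valuation}\label{sec:submodular}
Finally, we allow goods to be substitutes, so that an agent may lose interest in a good because of what she already holds. The counterpart of the binary setting is the following class, which has ratio $1$.

\begin{definition}[Matroid Rank Valuation]
A submodular valuation $v$ with $v(\emptyset)=0$ is a matroid rank valuation if all its marginal values lie in $\{0,1\}$.
\end{definition}

Algorithm~\ref{alg:layer} still applies, but the second stage does not. Rotating one layer can now change the graphs of later layers, and a leftover good can make its holder's bundle more attractive to others. We instead choose a recipient for each leftover good separately. The good goes to an agent who remains interested in it for the most layers, and ties favor the agent whose next matched good arrives last.

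\begin{theorem}\label{thm:submodular}
For monotone submodular instances with ratio $\rho$, a $\frac1{2\rho}$-TEFX allocation can be computed in polynomial time using value queries. In particular, a $\frac12$-TEFX allocation can be computed in polynomial time for matroid rank valuations.
\end{theorem}

By Theorem~\ref{thm:additive}, this is within a factor of two of the optimum for every $\rho$. For $\rho=1$ it is optimal, even though exact EFX is always attainable for such valuations in the static model \cite{babaioff,bu}.

\begin{theorem}\label{thm:matroid}
For every $n\ge2$, there is an instance with $3n-1$ goods and identical matroid rank valuations that has no $\alpha$-TEFX allocation for any $\alpha>\frac12$.
\end{theorem}

\section{Discussion and Future Works}
We showed that, when the arrival sequence is known, TEFX is attainable in polynomial time for all binary additive valuations, together with Pareto optimality in every round. The result cannot be extended to a second positive value or to matroid rank valuations. For additive valuations with ratio $\rho$ and for matroid rank valuations, we determined the best possible approximation ratios, which are $1/\rho$ and $1/2$.

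Some questions remain. For submodular instances with ratio $\rho>1$, the optimal guarantee lies between $1/(2\rho)$ and $\min\{1/2,1/\rho\}$, and we do not know its exact value. We also make no claim about incentives. It would be interesting to know whether TEFX under binary valuations is compatible with strategy-proofness, a direction suggested in \cite{choili}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:additive} and Corollary~\ref{cor:domain}}
Define binary additive valuations by $u_i(g)=1$ if $v_i(g)>0$, and $u_i(g)=0$ otherwise. Then $c_iu_i(S)\le v_i(S)\le\rho c_iu_i(S)$ for every set $S$. Let $A$ be the allocation that Theorem~\ref{thm:binary} gives for $(u_1,\dots,u_n)$. For all $i,j,t$ and $g\in A_j^t$,
\[
v_i(A_i^t)\ \ge\ c_i\,u_i(A_i^t)\ \ge\ c_i\,u_i(A_j^t\setminus\{g\})\ \ge\ \frac1\rho\,v_i(A_j^t\setminus\{g\}).
\]

For tightness, we use the $n$-agent form of the two-agent example in \cite{elkind,choili}. Valuations are identical. Goods $1,\dots,n$ have value $1$, and good $n+1$ has value $\rho$. Let $A$ be $\alpha$-TEFX with $\alpha>0$. After round $n$, every agent has exactly one good, since otherwise one agent has none while another has at least two. After round $n+1$, remove the earlier good from the bundle containing good $n+1$. The condition for any other agent gives $1\ge\alpha\rho$.

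For the corollary, if $V$ has at most one positive number, then every instance with values in $V$ has ratio $1$. If $V$ contains $0<a<b$, take the example above with $\rho=b/a$ and multiply all values by $a$. \qed

\subsection{Algorithm and Proof of Theorem~\ref{thm:submodular}}
\begin{algorithm}
\caption{Returns a $\frac1{2\rho}$-TEFX allocation under submodular valuations}\label{alg:submodular}
\textbf{Input}: Monotone submodular instance $\mathcal I$ with ratio $\rho$\\
\textbf{Output}: $\frac1{2\rho}$-TEFX allocation $A$
\begin{algorithmic}[1]
\State $(M_1,\dots,M_K,W)\gets\text{LAYER}(\mathcal I)$
\State $A_i\gets P_i^K$ for all $i\in N$
\For{$w\in W$}
\State $d_i(w)\gets\min\{k\ge0: v_i(w\mid P_i^k)=0\}$ for all $i\in N$
\State $d\gets\max_{i\in N}d_i(w)$
\State $j\gets$ an agent maximizing $M_{d+1}(j)$ subject to $d_j(w)=d$ \Comment{$\infty$ is largest}
\State $A_j\gets A_j\cup\{w\}$
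\EndFor
\end{algorithmic}
\end{algorithm}

Since $G_{K+1}$ has no edge, each $d_i(w)$ exists and is at most $K$. There are at most $m$ layers, and each needs $O(mn)$ value queries and one application of Lemma~\ref{lem:greedy}. Hence Algorithm~\ref{alg:submodular} runs in polynomial time. By submodularity, for every $w\in W$, agent $i$ and $k\ge0$,
\begin{equation}\label{eq:depth}
v_i(w\mid P_i^k)=0\iff d_i(w)\le k.
\end{equation}

Fix a round $t$ and agents $i\ne j$. Rescaling $v_i$ affects neither the algorithm nor the fairness condition, so assume that $c_i=1$. Let
\[
k=k_i(t),\qquad U=v_i(P_i^k),\qquad Y=A_j^t\cap W,
\]
so that $A_j^t=B_j^t\cup Y$. Each matched good of $i$ has marginal value at least $1$ with respect to her earlier matched goods. Together with \eqref{eq:prefix}, this gives
\[
k\le U\le v_i(A_i^t),\qquad\text{and}\qquad v_i(P_i^{k-1})\le U-1\ \text{ if }k\ge1.
\]
It suffices to show that $v_i(A_j^t\setminus\{g\})\le2\rho U$ for every $g\in A_j^t$.

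We use the term \emph{useful} as in Lemma~\ref{lem:useful}. Every good of $A_j^t$ other than $M_1(j),\dots,M_{k+1}(j)$ lies in $R_{k+2}$. By Lemma~\ref{lem:useful}(a), none of these other goods is useful. So $A_j^t$ contains at most $k+1$ useful goods.

\medskip
\noindent\textbf{Case 1: $A_j^t$ contains at most $k$ useful goods.} Applying \eqref{eq:sub} with $S=P_i^k$ gives
\[
v_i(A_j^t)\le U+\rho k\le 2\rho U.
\]

\noindent\textbf{Case 2: $A_j^t$ contains exactly $k+1$ useful goods.} Then $M_{k+1}(j)$ is useful, and in particular $M_{k+1}(j)\le t$. By Lemma~\ref{lem:useful}(b), we have $|B_j^t|=k+1$, and $j$ is adjacent in $G_{k+1}$ to no good of $Y$. By \eqref{eq:depth}, the latter means that $d_j(w)\le k$ for all $w\in Y$.

We claim that $d_i(w)<k$ for all $w\in Y$. Suppose that $d_i(w)\ge k$. Since $w$ was given to $j$, we have $k\le d_i(w)\le d_j(w)\le k$. So both agents attain the maximum $d=k$ in Algorithm~\ref{alg:submodular}. The choice of $j$ and \eqref{eq:prefix} then give $M_{k+1}(j)\ge M_{k+1}(i)>t$, a contradiction.

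If $k=0$, the claim forces $Y=\emptyset$. Then $A_j^t$ is a single good, and removing it leaves value $0$.

If $k\ge1$, the claim and \eqref{eq:depth} give $v_i(w\mid P_i^{k-1})=0$ for all $w\in Y$. Applying \eqref{eq:sub} with $S=P_i^{k-1}$, and using $U\ge k\ge1$, we obtain
\[
v_i(A_j^t)\le(U-1)+\rho(k+1)\le\rho(U-1)+\rho(U+1)=2\rho U.
\]
This completes both cases. \qed

\subsection{Proof of Theorem~\ref{thm:matroid}}
One good arrives per round, in the order
\[
z,\quad x_1,\dots,x_n,\quad y_1,\dots,y_{n-1},\quad w_1,\dots,w_{n-1}.
\]
The goods $x_1,\dots,x_n,w_1,\dots,w_{n-1}$ have pairwise distinct colors. Every $y_\ell$ has the color of $x_1$, and $z$ has no color. Each agent values a bundle at the number of colors it contains. This is a matroid rank valuation.

Suppose that $A$ is $\alpha$-TEFX with $\alpha>\frac12$. Two facts hold in every round.
\begin{enumerate}
\item[(F0)] If some agent has value $0$, then every bundle containing a colored good is a singleton. Otherwise, we could remove a good from that bundle and leave value at least $1$.
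\item[(F1)] If some agent has value $1$, then no bundle has both at least three goods and at least two colors. Otherwise, we could remove a good from that bundle and leave value at least $2$, while $1<2\alpha$.
\end{enumerate}

\noindent\textbf{The goods $z,x_1,\dots,x_n$.} If some agent had value $0$ after $x_n$ arrives, then two of the $n$ colored goods would share a bundle, contradicting (F0). Hence each agent receives exactly one of them. Rename the agents so that agent $j$ receives $x_j$. Just after $x_{n-1}$ arrives, agent $n$ has value $0$. By (F0), agents $1,\dots,n-1$ hold singletons at that time, so agent $n$ holds $z$.

Call the $n-2$ agents other than $1$ and $n$ the \emph{middle} agents. For a middle agent $j$, no other good has the color of $x_j$. By (F1), as long as agent $1$ has value $1$, each middle agent holds at most one good besides $x_j$.

\medskip
\noindent\textbf{The goods $y_1,\dots,y_{n-1}$.} Agent $1$ has value $1$ throughout these rounds, whoever receives the goods. Agent $n$ holds $z$ and $x_n$, so by (F1) she receives none of them. The middle agents receive at most $n-2$ of them, so agent $1$ receives at least one. Afterwards, agents $1$ and $n$ each have value $1$ and hold at least two goods.

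\medskip
\noindent\textbf{The goods $w_1,\dots,w_{n-1}$.} If all of these went to middle agents, then agent $1$ would keep value $1$, and the middle agents could take at most $n-2$ of them. So some $w_\ell$ goes to agent $1$ or agent $n$. When this first happens, the recipient has at least three goods and two colors, while the other of the two agents still has value $1$. This contradicts (F1). \qed

\end{document}
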